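\documentclass[10pt]{article}
\usepackage{mathptmx}
\usepackage{a4wide}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\err}{err}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Linear inequalities for plain Kolmogorov complexity\\ with constant precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find all linear inequalities between the plain complexities of three strings, their pairs and their triple that hold with $O(1)$-precision. For each of the remaining ones, the maximal violation on strings of length at most $n$ has order $n$, $\log n$, $\log\log n$, $\log\log\log n$ or $\log\log\log\log n$, and all five orders occur. For any number of strings and coefficients with zero sum, we give a necessary condition and a closely related sufficient condition for $O(1)$-precision in terms of Shannon entropy. Without the restriction on the coefficients, the question contains the problem of finding all linear inequalities for entropies of integer linear functions of a random vector, and with it the arithmetic Kakeya problem.
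\end{abstract}

\vspace{1cm}

Shannon entropy satisfies many linear inequalities, the simplest being $H(X,Y)\le H(X)+H(Y)$. Hammer, Romashchenko, Shen and Vereshchagin~\cite{HRSV} showed that Kolmogorov complexity satisfies exactly the same ones if an error $O(\log n)$ is allowed for strings of length at most $n$. They also gave the complete list for three strings. With this precision there is no difference between the \emph{plain} complexity $C(u)$, the length of a shortest program for $u$, and the \emph{prefix} complexity $K(u)$, where programs must be self-delimiting. (See~\cite{SUV} for the background.)

With $O(1)$-precision the two versions behave differently. Prefix complexity satisfies the basic inequality
\begin{equation}\label{basicK}
K(u,v,t)+K(t)\le K(u,t)+K(v,t)+O(1),
\end{equation}
while for plain complexity even $C(u,v)\le C(u)+C(v)$ fails by a logarithmic term. Nevertheless, Bauwens and Shen~\cite{BS} found the formula
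\begin{equation}\label{add}
C(a,b)=K(a|C(a,b))+C(b|a,C(a,b))+O(1),
\end{equation}
and went on to look for equally precise relations in which only plain complexity appears. In this paper we ask which linear inequalities for plain complexities of tuples hold with $O(1)$-precision, and by how much the others fail. As far as we know, only isolated examples have been considered before.

For a tuple of strings $x=(x_1,\dots,x_m)$ and a nonempty set $A\subseteq[m]=\{1,\dots,m\}$, let $x_A$ be the corresponding subtuple. A \emph{form} is an expression $\lambda=\sum_A\lambda_AC(x_A)$ with real coefficients; its \emph{terms} are the $C(x_A)$ with $\lambda_A\ne0$. We write $\lambda[x]$ for its value on $x$, and $\lambda[x|w]$ for the value when all complexities have the condition $w$. For a vector $h=(h_A)$ we let $\lambda(h)=\sum_A\lambda_Ah_A$. The form is \emph{valid} if $\lambda(h)\ge0$ for every \emph{entropy vector} $h_A=H(X_A)$ of random variables $X_1,\dots,X_m$ with finitely many values. Its \emph{error} is
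\begin{equation*}
\err_\lambda(n)=\max\{-\lambda[x] : |x_1|,\dots,|x_m|\le n\}.
\end{equation*}
So the error is $O(\log n)$ for valid forms and $\Theta(n)$ for the others. We call a form \emph{exact} if its error is bounded.

We use the abbreviations
\begin{equation*}
\Delta(u|t)=C(u,t)-C(t),\qquad I(u:v|t)=\Delta(u|t)-\Delta(u|v,t).
\end{equation*}
Both are combinations of unconditional complexities, and $I$ is symmetric in $u$ and $v$. The tuple $t$ may be empty; then it is omitted and $C(t)$ is read as $0$. By $\log^{(r)}$ we denote the $r$ times iterated binary logarithm, with $\log^{(0)}n=n$.

\begin{theorem}\label{three}
A form in three strings $x,y,z$ is exact if and only if it is a nonnegative linear combination of forms of the following types, where $u,v,t$ are subtuples and $\eps>0$:
\begin{itemize}
\item[\textup{(i)}] $\Delta(u|t)$;
\item[\textup{(ii)}] $I(u:v|t)+\eps\, C(u,t)$;
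\item[\textup{(iii)}] $I(u:v|t)+\eps\,\Delta(u,v|t)$;
\item[\textup{(iv)}] a combination, with six positive coefficients, of $I(x:y)$, $I(x:z)$, $I(y:z)$, $\Delta(x|y,z)$, $\Delta(y|x,z)$ and $\Delta(z|x,y)$.
\end{itemize}
Every other form in three strings has error $\Theta(\log^{(r)}n)$ for some $r\in\{0,1,2,3,4\}$.
\end{theorem}

The proof determines $r$ from the coefficients, and all five values occur. Besides the forms that are not valid, we have these examples:
\begin{align*}
\Delta(x|y,z)&\le \Delta(x|z) &&\text{has error }\Theta(\log n),\\
\Delta(x|y,z)&\le 2\Delta(x|z) &&\text{has error }\Theta(\log\log n),\\
\Delta(x|y,z)&\le \Delta(x|z)+C(x) &&\text{has error }\Theta(\log\log\log n),\\
\Delta(x|y,z)&\le 2\Delta(x|z)+\Delta(y|x) &&\text{has error }\Theta(\log\log\log\log n).
\end{align*}

The tools for the proof work for any number of strings. Later we use them to study the forms whose coefficients sum to zero (Theorem~\ref{zero}), and to show that the general case includes problems of additive combinatorics (Theorem~\ref{arith}).

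Constants in $O(\cdot)$ may depend on the form, but never on strings or conditions. Inside $O(\cdot)$ we read $\log t$ as $\log(2+|t|)$. Besides (\ref{basicK}) and (\ref{add}) we need three known facts. All five statements remain true, uniformly, with an additional condition.
\begin{itemize}
\item Levin's criterion: $K(u|C(u))=C(u)+O(1)$, and $|C(u)-i|=O(|K(u|i)-i|+1)$ for every $i$; see \cite[Lemma~1]{B}.
\item The chain rule $K(u,v)=K(u)+K(v|u,K(u))+O(1)$, and its consequence $K(u,v,K(u))=K(u,v)+O(1)$; see \cite{Gacs,SUV}.
\item G\'acs' theorem: for every $n$ there is a string $g$ of length $n$ with $C(C(g)|g)\ge\log n-O(\log\log n)$; see~\cite{Gacs}. The proof in \cite[\S1.3]{BS2} applies unchanged with an additional condition.
\end{itemize}

We start with upper bounds for the error.

\begin{proposition}\label{upper}
For all strings $u,v,t$:
\begin{itemize}
\item[\textup{(a)}] $I(u:v|t)\ge-O(\log C(u,t))$;
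\item[\textup{(b)}] $I(u:v|t)\ge-O(\log\Delta(u,v|t))$;
\item[\textup{(c)}] $I(u:v|t)\ge-O(\log\Delta(u|t)+\log\log\Delta(v|t))$;
\item[\textup{(d)}] $I(u:v)\ge-O(\log|C(u)-C(v)|)$.
\end{itemize}
\end{proposition}

\begin{proof}
Apply (\ref{add}) to the pair $(t,u)$ and replace $C(t,u)$ by $C(t)$ in both conditions. Since $K(t|C(t))=C(t)+O(1)$, we get
\begin{equation}\label{delta}
\Delta(u|t)=C(u|t,C(t))+O(\log\Delta(u|t)).
\end{equation}
It follows that the last term is also $O(\log C(u|t,C(t)))$.

(a) By (\ref{delta}), $\Delta(u|v,t)\le C(u|t)+O(\log C(u|t))$ and $C(u|t)\le\Delta(u|t)+O(\log C(u,t))$.

(b) We have $I(u:v|t)=\Delta(u|t)+\Delta(v|t)-d$, where $d=\Delta(u,v|t)$, and the first two summands lie between $-O(1)$ and $d+O(1)$. By (\ref{delta}), these three numbers are the complexities of $u$, $v$ and $(u,v)$ given $(t,C(t))$, up to $O(\log d)$. Subadditivity holds for them with the same precision.

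(c) Let $N=C(v,t)$ and $k=K(t|N)$. We have $K(v,t,k|N)=K(v,t|N)+O(1)$ and $K(v,t|N)=N+O(1)$, so the chain rule gives $K(k|v,t,N)=O(1)$. Also $k=K(t|C(t))+O(\log\Delta(v|t))$, so $k$ differs from $C(t)$ by $O(\log\Delta(v|t))$. Hence $O(\log\log\Delta(v|t))$ bits suffice to compute $C(t)$ from $v,t,N$, and
\begin{equation*}
C(u|v,t,N)\le C(u|t,C(t))+O(\log\log\Delta(v|t)).
\end{equation*}
Now apply (\ref{delta}) to both sides.

(d) Describe the pair by a self-delimiting code of $C(u)-C(v)$, followed by shortest programs for $u$ and $v$.
\end{proof}

By (a) and (b), the forms (i)--(iii) are exact. For (iv) we use a simple observation that will be needed again: if $c_j>0$ are fixed, $E\ge0$, and all $f_j\ge-E$, then
\begin{equation}\label{absorb}
\sum_j c_jf_j\ge(\min_j c_j)\max_j|f_j|-O(E).
\end{equation}
Let $D$ be the largest absolute value of the six quantities in (iv). Since
\begin{equation*}
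C(x)-C(y)=I(x:z)-I(y:z)+\Delta(x|y,z)-\Delta(y|x,z),
\end{equation*}
and similarly for the other pairs, (d) shows that each of the six is at least $-O(\log D)$. So a form $\lambda$ of type (iv) has value at least $\Omega(D)-O(1)$. Thus it is exact, and moreover
\begin{equation}\label{tie}
|C(x)-C(y)|=O(|\lambda[x,y,z]|+1).
\end{equation}

\medskip

We turn to lower bounds. All our examples are built with random strings whose lengths carry information. The following computation is of the kind used in~\cite{BS2}.

\begin{proposition}\label{pad}
Let $\ell$ be a natural number computed from $u$ and $w$ by a fixed algorithm, and suppose that $K(u|w,\ell+t)=t+O(\delta)$ for some natural number $t$ and some $\delta\ge1$. Then for a uniformly random string $p$ of length $\ell$ we have
\begin{equation*}
C(u,p|w)=\ell+t+O(\delta)
\end{equation*}
with probability as close to $1$ as we wish, at the cost of the constant in $O(\delta)$.
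\end{proposition}

\begin{proof}
Let $N=\ell+t$. The chain rule gives $K(u,p|w,N)=K(u|w,N)+K(p|u,K(u|w,N),w,N)+O(1)$. The last condition determines $\ell$ and does not depend on $p$, so the last complexity is $\ell+O(1)$ with high probability. Then $K(u,p|w,N)=N+O(\delta)$, and Levin's criterion applies.
\end{proof}

By the union bound, this proposition can be used for all subtuples of a tuple at once.

To iterate constructions we need examples that work under every condition. Let $\exp_0(s)=s$ and $\exp_{r+1}(s)=2^{\exp_r(s)}$. We say that $\lambda$ \emph{fails at level $r$} if there is a positive integer $c$ such that, for all large $s$ and all $w$, some tuple $x$ of strings of length at most $\exp_r(cs)$ satisfies $\lambda[x|w,s]\le-s/c$. Removing $s$ from the condition costs $O(\log s)$, and the error is nondecreasing in $n$. So in this case $\err_\lambda(n)=\Omega(\log^{(r)}n)$.

For a nonempty $S\subseteq[m]$ let $h^S_A=1$ if $A$ meets $S$, and $h^S_A=0$ otherwise. This is the entropy vector obtained when the variables in $S$ equal one fair bit and the others are constant. By inclusion--exclusion, the vectors $h^S$ form a basis. We call $S$ \emph{tight} for $\lambda$ if $\lambda(h^S)=0$.

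\begin{proposition}\label{easy}
\textup{(a)} A form that is not valid fails at level $0$.
\textup{(b)} If $S$ and $T$ are tight for $\lambda$ and $\lambda(h^{S\cup T})>0$, then $\lambda$ fails at level $1$.

In both cases, for any two conditions $w,w'$ one tuple $x$ can be chosen for both, with $C(x_A|w,s)=C(x_A|w',s)+o(s)$ for all $A$, uniformly in $w,w'$.
\end{proposition}

\begin{proof}
(a) Take $s$ independent samples from a distribution with rational probabilities that violates the inequality. By the law of large numbers and counting, for every $w$ we have $C(x_A|w,s)=sH(X_A)+o(s)$ with probability $1-o(1)$.

(b) Choose $a,b$ independently and uniformly in $\{0,\dots,2^s-1\}$. Include a random string of length $a$ in all $x_i$ with $i\in S$, and a random string of length $b$ in all $x_i$ with $i\in T$. For most pairs $(a,b)$ we have $K(a,b|w,s,a+b)=s+O(1)$. Apply Proposition~\ref{pad} with $t=s$ if $A$ meets both sets, and with $t=0$ otherwise. Up to $O(1)$, the vector of complexities is
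\begin{equation*}
ah^S+bh^T+s\,(h^S+h^T-h^{S\cup T}),
\end{equation*}
so $\lambda[x|w,s]=-s\lambda(h^{S\cup T})+O(1)$.

In both cases the estimates do not depend on $w$ and hold with probability greater than $1/2$. This gives the last claim.
\end{proof}

The main construction is best seen on the inequality $\Delta(x|y,z)\le2\Delta(x|z)$. Let $z$ be given by G\'acs' theorem and let $x=C(z)$. A shortest program for $z$ provides $x$ for free, so $\Delta(x|z)=O(1)$. Now let $y$ be a random string whose length encodes $z$. A shortest program for $(y,z)$ gets $z$ from its own length and need not contain a program for $z$, so $x$ is no longer free. G\'acs' theorem was used in~\cite{BS2,B} to separate plain from prefix complexity. We use it to hide an arbitrary tuple from some terms of a form while giving it for free to others. The latter terms then drop out.

\begin{proposition}\label{delete}
Let $S$ be tight for $\lambda$. Let $\chi$ be a vector of zeros and ones that is an integer combination of vectors $h^T$ with tight $T\subseteq S$. Let $\lambda^0$ be the part of $\lambda$ where $A\cap S=\emptyset$, and $\lambda^\chi$ the part where $\chi_A=1$. Then for all large $k$ and all $w$ there is a string $g$ with the following property. For every tuple $\xi$ of strings of length at most $k$ there is a tuple $x$ of strings of length at most $2^{2^{O(k)}}$ such that
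\begin{equation*}
\lambda[x|w,k]=\lambda^0[\xi|w,k]+\lambda^\chi[\xi|w,k,g]+O(1).
\end{equation*}
\end{proposition}

\begin{proof}
All complexities in this proof have $w,k$ in the condition. We identify the tuples $\xi$ with strings of $k'=m(k+1)$ bits. Let $g$ be a string of length $2^{3k'}$ given by G\'acs' theorem, and let $b=\lfloor C(g)/k^2\rfloor$. Then $b$ can be written with $3k'$ bits, and
\begin{equation}\label{key}
C(b|g)\ge3k'-O(\log k).
\end{equation}

Fix $\xi$. We first encrypt it with the key $b$: we find an affine map $\sigma\colon\mathbb F_2^{3k'}\to\mathbb F_2^{k'}$ such that
\begin{equation}\label{cipher}
\sigma(b)=\xi\qquad\text{and}\qquad C(\xi_A|g,\sigma)=C(\xi_A|g)+O(1)\ \text{ for all }A.
\end{equation}
Call $\sigma$ \emph{bad} if $C(\xi_A|g,\sigma)<C(\xi_A|g)-c$ for some $A$. For a large constant $c$ at most half of all maps are bad. Indeed, fix $A$ with $j=C(\xi_A|g)-c>0$, and consider the strings $u$ such that $C(u|g,\sigma)<j$ for a fraction at least $2^{-m-1}$ of all $\sigma$. There are at most $2^{j+m+1}$ of them, and they can be enumerated given $g$ and $j$. An ordinal number written with exactly $j+m+1$ bits determines $j$. So all these strings have $C(u|g)\le j+O(1)$, and $\xi_A$ is not among them.

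Call a key $b'$ \emph{blocked} if all maps with $\sigma(b')=\xi$ are bad. For a random affine map, the events $\sigma(b')=\xi$ are pairwise independent and have probability $2^{-k'}$. If there are $B>0$ blocked keys, then by Chebyshev's inequality the probability that none of them is mapped to $\xi$ is at most $2^{k'}/B$. This event contains all maps that are not bad, so $B\le2^{k'+1}$. The blocked keys can be enumerated given $g$, $\xi$ and the numbers $C(\xi_A|g)$. Hence each of them has $C(b'|g)\le2k'+O(\log k)$. By (\ref{key}), the key $b$ is not blocked, and we get (\ref{cipher}).

Now we build $x$. The map $\sigma$ is written with $O(k^2)$ bits. Let $G$ be the number with binary representation $1g\sigma$, and write $\chi=\sum_Tz_Th^T$. For each $T$ in this sum take an independent random string $p_T$ of length $M+z_Tk^2G$. Here $M=2^{2^{O(k)}}$ is computable from $k$ and large enough to make all lengths positive. Let
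\begin{equation*}
x_i=(\xi_i,g,\sigma,(p_T)_{T\ni i})\ \text{ for } i\in S,\qquad x_i=\xi_i\ \text{ for } i\notin S.
\end{equation*}
The sets $A$ disjoint from $S$ contribute $\lambda^0[\xi]$. If $A$ meets $S$, then $x_A$ is computably equivalent to $u_A=(\xi_A,g,\sigma)$ together with $\ell_A$ random bits, where
\begin{equation*}
\ell=M\sum_Th^T+k^2G\chi .
\end{equation*}
Note that $\lambda(\ell)=0$. We apply Proposition~\ref{pad} with $\delta=1$ and the following numbers $t_A$.

If $\chi_A=1$, let $t_A=C(\xi_A|g,\sigma)$. As $t_A<k^2$, the number $\ell_A+t_A$ is computably equivalent to $(g,\sigma,t_A)$. So $K(u_A|\ell_A+t_A)=K(\xi_A|g,\sigma,t_A)+O(1)=t_A+O(1)$.

If $\chi_A=0$, let $t_A=C(g,\sigma)$. Now $\ell_A+t_A$ is computably equivalent to $t_A$. Since $t_A=C(g)+O(k^2)$, it determines $b$ up to $O(1)$ possibilities, and $b$ together with $\sigma$ determines $\xi$. So $K(u_A|\ell_A+t_A)=K(g,\sigma|t_A)+O(1)=t_A+O(1)$.

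Thus for some choice of the strings $p_T$ we have $C(x_A)=\ell_A+t_A+O(1)$ for all $A$ that meet $S$. By (\ref{cipher}), the numbers $t_A$ of the first kind contribute $\lambda^\chi[\xi|g]+O(1)$. Those of the second kind contribute $C(g,\sigma)\,\lambda(h^S-\chi)=0$.
\end{proof}

Take $k=\exp_r(cs)$, so that $k$ and $s$ are equivalent conditions, and choose $\xi$ after $g$. We obtain the following \emph{deletion rule}.
\begin{quote}
In the setting of Proposition~\ref{delete}, suppose that $\lambda'=\lambda^0+\lambda^\chi$ fails at level $r$, and that either $\lambda^0=0$ or this failure is provided by Proposition~\ref{easy}. Then $\lambda$ fails at level $r+2$.
\end{quote}
In the second case we use one tuple $\xi$ for the two conditions $w$ and $(w,g)$.

\begin{proof}[Proof of Theorem~\ref{three}]
We know that the forms (i)--(iv) are exact; call their nonnegative combinations \emph{listed}. It suffices to show that a valid form $\lambda$ either is listed or has error $\Theta(\log^{(r)}n)$ with $1\le r\le4$.

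We write sets of indices as $x$, $xy$, and so on. Let $h^\oplus$ be the entropy vector of two independent fair bits and their sum modulo $2$. By~\cite{HRSV}, the closed cone spanned by the entropy vectors of three variables is generated by $h^\oplus$ and the seven vectors $h^S$. It is defined by the nonnegativity of nine \emph{basic} forms: $\Delta(x|y,z)$, $I(x:y)$, $I(x:y|z)$ and their permutations. Let $F$ be the face of this cone on which $\lambda$ vanishes, and let $f_1,f_2,\dots$ be the basic forms that vanish on $F$. By polyhedral duality, $\lambda=\sum c_jf_j$ with all $c_j>0$, and every form that vanishes on $F$ is a linear combination of the $f_j$.

\smallskip
\emph{Case 1: $\lambda(h^\oplus)=0$.} Then $\lambda$ is a nonnegative combination of the six forms in (iv). If all six coefficients are positive, or the three forms $I$ have zero coefficients, then $\lambda$ is listed. Otherwise we show that it fails at level $1$, so its error is $\Theta(\log n)$. Up to symmetry there are two possibilities. Either $I(x:y)$ has coefficient zero, and then $T=xy$ is tight; or all three forms $I$ have positive coefficients while $\Delta(x|y,z)$ has coefficient zero, and then $T=x$ is tight.

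Choose $a<2^s$ with $K(a|w,s)=s+O(1)$. Include in $x,y,z$ the strings $p,q,p\oplus q$ respectively, where $p,q$ are random strings of length $a$. Add to all members of $T$ one random string of length $2^{s+1}-2a$. Each subtuple is equivalent to $a$ together with $\ell_A$ random bits, where $\ell=ah^\oplus+(2^{s+1}-2a)h^T$, and $\lambda(\ell)=0$. If $|A|\ge2$ and $A$ meets $T$, then $\ell_A=2^{s+1}$ and Proposition~\ref{pad} applies with $t=s$. Otherwise $\ell_A$ determines $a$, and it applies with $t=0$. So the value of $\lambda$ given $w,s$ is $-\theta s+O(1)$. Here $\theta$ is the sum of the coefficients of the three forms $I$ if $T=xy$, and of $I(x:y)$ and $I(x:z)$ if $T=x$. In both cases $\theta>0$.

\smallskip
\emph{Case 2: the tight sets are not closed under union.} The error is $\Theta(\log n)$ by Proposition~\ref{easy}(b).

\smallskip
From now on $\lambda(h^\oplus)>0$ and the tight sets are closed under union. So $F$ is generated by the vectors $h^S$ with tight $S$. We make three observations.

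First, if a basic form $I(u:v|t)$ vanishes on $F$, then so does $\Delta(u|t)$ or $\Delta(v|t)$. Otherwise there are tight sets $S\ni u$ and $T\ni v$ that avoid $t$, and $I(u:v|t)$ equals $1$ on $h^{S\cup T}\in F$.

Second, take three strings of length at most $n$, and let $D$ be the largest absolute value of the $f_j$ on them. By the first observation and Proposition~\ref{upper}(c), every $f_j$ is at least $-O(\log D+\log\log n)$. By (\ref{absorb}), the value of $\lambda$ is at least $\Omega(D)-O(\log\log n)$. So $\err_\lambda(n)=O(\log\log n)$, and
\begin{equation}\label{small}
\text{if $\lambda[x,y,z]\le0$, then each form that vanishes on $F$ has value $O(\log\log n)$.}
\end{equation}

Third, consider any positive combination $\sum c_jg_j$ of forms $\Delta$ and $I$. Call a summand $g_j=I(u:v|t)$ \emph{protected} if one of $C(u,t)$, $C(v,t)$, $\Delta(u,v|t)$ is in the linear span of the summands. If all summands $I$ are protected, the combination is listed. Indeed, let $g'_j=\sum_iM_{ji}g_i$ be the protecting form, with $g_j'=0$ for the summands $\Delta$. The combination equals $\sum c'_j(g_j+\eps g'_j)$, where $c'=c(\mathrm{Id}+\eps M)^{-1}$, and this vector is positive for small $\eps$.

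\smallskip
\emph{Case 3: no singleton is tight.} Each $f_j$ of the kind $I(x:y)$ is protected by the first observation. If $I(x:y|z)$ vanishes on $F$, then $xy$ is not tight. So all tight sets contain $z$, and $\Delta(x,y|z)$ vanishes on $F$. The same holds for the permutations, so $\lambda$ is listed.

\smallskip
\emph{Case 4: at least two singletons, say $y$ and $z$, are tight.} Then $yz$ is tight too. The vectors $h^{yz}-h^z$, $h^{yz}-h^y$ and $h^y+h^z-h^{yz}$ are the indicators of the pairs of sets $\{v,xv\}$ for $v=y,z,yz$. As $\lambda$ vanishes on them,
\begin{equation*}
\lambda=p\,C(x)+\sum_vq_v\Delta(x|v)=(p-Q)\,C(x)+\sum_{q_v<0}|q_v|\,I(x:v)+\sum_{q_v>0}q_v\Delta(x|v),
\end{equation*}
where $p=\lambda(h^{xyz})\ge0$ and $Q=\sum_{q_v<0}|q_v|$. If $p>Q$ or $Q=0$, then $\lambda$ is listed. Otherwise we use the deletion rule with $S=yz$ to remove the last sum; call the rest $\lambda'$.

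If $p<Q$, then $\lambda'(h^x)<0$. So $\lambda$ fails at level $2$, and its error is $\Theta(\log^{(2)}n)$. This lower bound uses only the displayed shape of $\lambda$.

If $p=Q>0$, then $x$ and $yz$ are tight for $\lambda'$ and $\lambda'(h^{xyz})>0$. So $\lambda$ fails at level $3$. No set containing $x$ is tight for $\lambda$, since $xyz$ is not. Hence $C(x)$ vanishes on $F$, and (\ref{small}) with Proposition~\ref{upper}(a) gives the matching bound $O(\log^{(3)}n)$.

\smallskip
In the remaining cases exactly one singleton, say $z$, is tight. The coefficients of the terms that contain $z$ sum to zero, so
\begin{equation*}
\lambda=\alpha\Delta(x|y)+\beta\Delta(y|x)+\gamma I(x:y)+\mu,\qquad
\mu=a\Delta(x|y,z)+b\Delta(y|x,z)+cI(x:y|z).
\end{equation*}
The values of $\lambda$ on the other generators of the cone are as follows:
\begin{equation*}
\begin{array}{ccccccc}
h^{xz}&h^{yz}&h^{xyz}&h^x&h^y&h^{xy}&h^\oplus\\ \hline
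\alpha&\beta&\gamma&\alpha+a&\beta+b&\gamma+c&\alpha+\beta+c
\end{array}
\end{equation*}

\emph{Case 5: $\gamma=0$.} Then $c\ge0$, the form $\lambda-\mu$ is listed, and the deletion rule applies with $S=xyz$, $\chi=h^z$ and $\lambda'=\mu$. If $a<0$ or $b<0$, then $\mu$ is not valid, so the error of $\lambda$ is $\Theta(\log^{(2)}n)$. If $a,b>0$, then $\mu$ is listed by the third observation, because
\begin{equation}\label{top}
\Delta(x,y|z)=\Delta(x|y,z)+\Delta(y|x,z)+I(x:y|z).
\end{equation}
So by symmetry we may assume that $b=0\le a$. Then
\begin{equation*}
\mu=c\Delta(x|z)+(a-c)\Delta(x|y,z)=a\Delta(x|z)+(c-a)I(x:y|z).
\end{equation*}
If $a\ge c$, this form is listed. Let $a<c$. Then $xy$ is not tight for $\lambda$, so all tight sets contain $z$, and (\ref{small}) applies to $\Delta(x,y|z)$.

If $a=0$, then $\mu$ fails at level $1$ by Proposition~\ref{easy}(b), so $\lambda$ fails at level $3$. Proposition~\ref{upper}(b) gives the matching bound $O(\log^{(3)}n)$.

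If $a>0$, then $\mu$ has the shape considered in Case~4, with $p=0<Q$. It fails at level $2$, so $\lambda$ fails at level $4$. By Proposition~\ref{upper}(c), the value of $\mu$ is at least
\begin{equation*}
a\Delta(x|z)-O(\log\Delta(x|z))-O(\log\log\Delta(y|z))\ge-O(\log\log\Delta(x,y|z)).
\end{equation*}
Together with (\ref{small}) this gives the matching bound $O(\log^{(4)}n)$.

\smallskip
\emph{Case 6: $\gamma>0$.} The union of all tight sets is not $xyz$, and we may assume that it avoids $x$. If $z$ is the only tight set, then $C(x)$, $C(y)$, $C(x,y)$ and $\Delta(x,y|z)$ vanish on $F$. They protect all six basic forms $I$, so $\lambda$ is listed.

Otherwise the tight sets are $z$ and $yz$. Then $\beta=0$ and $b>0$, and $\delta=\min(\alpha,\gamma)$ satisfies $\delta>0$ and $\delta+c>0$. Using
\begin{equation}\label{cx}
\Delta(x|y)+I(x:y)=C(x)=I(x:z)+\Delta(x|y,z)+I(x:y|z),
\end{equation}
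we get
\begin{align*}
\lambda&=(\alpha-\delta)\Delta(x|y)+(\gamma-\delta)I(x:y)+\lambda',\\
\lambda'&=\delta I(x:z)+(\delta+a)\Delta(x|y,z)+b\Delta(y|x,z)+(\delta+c)I(x:y|z).
\end{align*}
If $\delta+a>0$, all summands $I$ are protected by (\ref{top}) and (\ref{cx}), so $\lambda$ is listed. If not, then $\delta=\gamma$, because $\alpha+a>0$. The deletion rule with $S=yz$ and $\chi=h^z$ now leads to $\lambda'$.

If $\delta+a<0$, then $\lambda'(h^x)<0$, and the error of $\lambda$ is $\Theta(\log^{(2)}n)$. If $\delta+a=0$, then $x$ and $z$ are tight for $\lambda'$ and $\lambda'(h^{xz})=\delta>0$, so $\lambda$ fails at level $3$. Both $C(x)$ and $\Delta(x,y|z)$ vanish on $F$, so (\ref{small}) and Proposition~\ref{upper}(a),(b) give the matching bound $O(\log^{(3)}n)$.
\end{proof}

The four examples given after Theorem~\ref{three} belong, in this order, to Case~2, Case~4 with $p<Q$, Case~4 with $p=Q$, and Case~5 with $(a,b,c)=(1,0,2)$.

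Call a form \emph{zero-sum} if its coefficients sum to zero, that is, if $[m]$ is tight. The \emph{spread} of a nonzero form on a tuple (or on a vector) is the difference between the largest and the smallest of its terms. Here are some consequences of our tools for an arbitrary number of strings.

\begin{itemize}
\item A form is called \emph{balanced} if all singletons are tight. \emph{Every nonzero valid balanced form has error $\Theta(\log n)$.} Indeed, if its tight sets were closed under union, it would vanish on a basis; so Proposition~\ref{easy}(b) applies. This covers, for example, the non-Shannon inequality of Zhang and Yeung~\cite{ZY}.

\item Chan~\cite{Chan} showed that every valid form is the sum of a valid balanced form and a nonnegative combination of the forms $\Delta(x_i|x_{[m]\setminus\{i\}})$. Hence \emph{on the extreme rays of the cone of valid forms, only these monotonicity inequalities are exact.}

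\item \emph{For every $r\ge1$ some form in at most $r+2$ strings has error $\Theta(\log^{(r)}n)$.} We construct a zero-sum form $\mu$ that fails at level $r$ and has value at least $-O(\log^{(r)}d)$, where $d$ is its spread. For $r=1,2$ take the first two examples after Theorem~\ref{three} and use Proposition~\ref{upper}(b),(c). To pass from $r$ to $r+2$, add two strings $y,z$ to the tuple $x$ and let
\begin{equation*}
\lambda=\Delta(x|y)+\sum_A\mu_AC(x_A,y,z).
\end{equation*}
The deletion rule, with $S$ the set of all indices and $\chi=h^z$, removes $\Delta(x|y)$. The rest fails at level $r$ (take $y,z$ empty), so $\lambda$ fails at level $r+2$. For the upper bound let $E=\Delta(x|y)$ and let $d$ be the spread of $\lambda$; then $\Delta(z|y)\le d+O(1)$. The numbers $C(x_A,y,z)$ differ by at most $\Delta(x|y,z)+O(1)$, which is $O(|E|+\log\log d)$ by Proposition~\ref{upper}(c). Applying the bound for $\mu$ to the strings $(x_i,y,z)$, we see that the value of $\lambda$ is at least $E-O(\log^{(r)}(|E|+\log\log d))\ge-O(\log^{(r+2)}d)$.
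\end{itemize}

\medskip

For many strings even validity is undecidable~\cite{Chen}, so instead of a list of exact forms we look for conditions in terms of entropy. A zero-sum form vanishes whenever all its terms are equal. Call a valid zero-sum form $\mu$ \emph{strict} if it vanishes on no other entropy vectors. Call it \emph{uniformly strict} if there is $\eps>0$ such that $\mu(h)$ is at least $\eps$ times the spread of $\mu$ on $h$, for every entropy vector $h$. For example, the forms (i) and (iii) with nonempty $t$ are uniformly strict. The next theorem says that every exact zero-sum inequality splits into inequalities whose only cases of equality are the trivial ones.

\begin{theorem}\label{zero}
For any number of strings:
\begin{itemize}
\item[\textup{(a)}] every sum of uniformly strict zero-sum forms is exact;
\item[\textup{(b)}] every exact zero-sum form is a sum of strict zero-sum forms, no two of which have a common term.
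\end{itemize}
\end{theorem}

For (a) we need a variant of the passage from complexities to entropies in~\cite{HRSV} whose precision depends only on the differences between the complexities.

\begin{proposition}\label{local}
Fix total computable functions $f_1,\dots,f_l$. For all $\zeta$ and $w$ there is a random variable $Z$ with finitely many values such that
\begin{equation*}
H(f_j(Z))=C(f_j(\zeta)|w)+O(\log d)\quad\text{for all }j,
\end{equation*}
where $d$ is the difference between the largest and the smallest of these complexities.
\end{proposition}

\begin{proof}
Let $c_j=C(f_j(\zeta)|w)$ and $N=\max_jc_j$. Enumerate the objects $\zeta'$ with $C(f_j(\zeta')|w)\le c_j$ for all $j$, and accept some of them as follows. A value of $f_j$ becomes \emph{full} when $f_j$ has taken it on $2^{N-c_j}$ accepted objects. A new object is accepted if none of its values is full. For $j$ with $c_j=N$ a value is full as soon as it is used. Hence fewer than $2^{N+1}$ objects are accepted, and, whether $\zeta$ is accepted or not, some value $f_j(\zeta)$ eventually becomes full.

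Let the number of accepted objects lie in $(2^{N-s-1},2^{N-s}]$, where $s\ge-1$ is an integer. At most $2^{c_j-s}$ values of $f_j$ become full. Describe the full value $f_j(\zeta)$ by self-delimiting codes of $j$, $s$ and all differences $N-c_i$, followed by its ordinal number among the full values, written with exactly $c_j-s$ bits. This description determines all $c_i$, so given $w$ the process can be repeated. Therefore $c_j\le c_j-s+O(\log d+\log s)$, and $s=O(\log d)$.

Let $Z$ be uniform on the accepted objects. For every $j$, the variable $f_j(Z)$ takes fewer than $2^{c_j+1}$ values, each with probability at most $2^{s+1-c_j}$. So $c_j-s-1\le H(f_j(Z))\le c_j+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{zero}]
(a) Let $\mu$ be uniformly strict, with spread $d$ on $x$. Proposition~\ref{local}, applied to the projections that correspond to the terms of $\mu$, gives $\mu[x]\ge\eps d-O(\log d)\ge-O(1)$.

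(b) Call $\lambda$ \emph{refutable} if for every $B$ there are $k$ and $v$ such that for every $w$ some tuple $\xi$ of strings of length at most $k$ has $\lambda[\xi|w,v]\le-B$. A form that fails at some level is refutable.

A refutable zero-sum form is not exact. To see this, take as $w$ a number $N$ that encodes $v$ and is large compared with $k$. Obtain $x$ by adding to all $\xi_i$ the same random string of length $2^N$. Proposition~\ref{pad} with $u=(\xi_A,N)$ and $t=C(\xi_A|N)<2^N$ gives $C(x_A)=2^N+C(\xi_A|N)+O(1)$. So $\lambda[x]\le-B+O(1)$.

It remains to decompose every nonzero zero-sum form $\lambda$ that is not refutable. We use induction on the number of terms. By Proposition~\ref{easy}, $\lambda$ is valid and its tight sets are closed under union. Call two nonempty sets \emph{equivalent} if they meet the same tight sets. Under coordinatewise multiplication we have $h^Sh^T=h^S+h^T-h^{S\cup T}$, so the integer combinations of the $h^S$ with tight $S$ form a ring with unit $h^{[m]}$. This ring contains the indicator $\chi$ of every equivalence class. Hence each part $\lambda^\chi$ is zero-sum. It is not refutable, since otherwise $\lambda$ would be refutable by Proposition~\ref{delete} with $S=[m]$. If the terms of $\lambda$ belong to several classes, we are done by induction.

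Suppose that they belong to one class. We show that $\lambda$ is strict. Let $h$ be the entropy vector of a tuple $X$, with $\lambda(h)=0$. We claim that for every value $\eta$ taken by $h$,
\begin{equation}\label{levels}
\sum_{A\,:\,h_A=\eta}\lambda_A=0 .
\end{equation}

For an outcome $\omega$ of $X$ of positive probability, let $\iota_A(\omega)=-\log\Pr[X_A=\omega_A]$. Since $\lambda$ is valid, the distribution of $X$ minimizes $\sum\lambda_AH(X_A)$ among the distributions with the same support. Differentiating, we see that $\lambda(\iota(\omega))$ does not depend on $\omega$. Its mean is $\lambda(h)$, so it is always zero.

Let $J$ be a large integer. Choose $\tau\in\{1,\dots,J\}$ and $\nu\in\{1,\dots,J^3\}$ independently and uniformly. Then take $\tau J^4$ independent samples of $X$ and a random string $p$ of length $\lfloor(J-\tau)J^4\eta\rfloor+\nu$. Let $x_i$ consist of $\tau$, $\nu$, $p$ and the samples of $X_i$. Let $j_A$ be minus the logarithm of the probability of the value $x_A$. It is the sum of $4\log J+|p|$ and the values of $\iota_A$ on the samples, so $\lambda(j)=0$. Call the value $x_A$ \emph{typical} if
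\begin{equation*}
|j_A-J^5\eta-\tau J^4(h_A-\eta)|\le2J^3 .
\end{equation*}
By Chebyshev's inequality this happens with probability $1-o(1)$. Let $R_A=J^3$ if $h_A=\eta$, and $R_A=J^4$ otherwise. On typical values, $\lfloor j_A\rfloor$ ranges over $O(R_A)$ integers. For each integer $i$, the typical values with $\lfloor j_A\rfloor=i$ have total probability at most $1/R_A$. Indeed, for given $\tau$ and samples only one $\nu$ fits, and if $h_A\ne\eta$ then only one $\tau$ fits.

Let $v$ contain, for each $A$, the list of typical values in order of decreasing probability. The position of a typical $x_A$ in this list is at most $\sum_{i\le j_A}2^{i+1}/R_A=O(2^{j_A}/R_A)$, which bounds its complexity given $v$. Conversely, for all $w$, $i$ and $c$, the values with $\lfloor j_A\rfloor=i$ and $C(x_A|w,v)<i-\log R_A-c$ have total probability $O(2^{-c}/R_A)$. So for every $w$, with positive probability,
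\begin{equation*}
C(x_A|w,v)=j_A-\log R_A+O(1)\quad\text{for all }A,
\end{equation*}
where the constant does not depend on $J$. Then $\lambda[x|w,v]=\log J\cdot\sum_{A:h_A=\eta}\lambda_A+O(1)$. As $\lambda$ is not refutable, the sums in (\ref{levels}) are nonnegative. They add up to zero, and (\ref{levels}) follows.

Put $h_\emptyset=0$, and call $F\subseteq[m]$ \emph{closed} if it contains every $i$ such that $X_i$ is a function of $X_F$. Each set $A$ has a smallest closed superset, its closure, and this superset has the same entropy. For $q>1$ define numbers $\pi_F$, for closed $F$, by downward induction from the equations $q^{-h_F}=\sum_{F'\supseteq F}\pi_{F'}$. Entropy is strictly increasing on closed sets, so $\pi_F=q^{-h_F}(1+o(1))$ as $q\to\infty$. Fix $q$ such that all $\pi_F$ are positive. For every $A$, including the empty set, $q^{-h_A}=\sum_{F\supseteq A}\pi_F$. Therefore
\begin{equation*}
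1-q^{-h_A}=\sum_{F\ne[m]}\pi_F\,h_A^{[m]\setminus F}.
\end{equation*}
By (\ref{levels}), $\lambda$ vanishes on the vector on the left. It is nonnegative on each summand on the right, so the complements of all closed sets $F\ne[m]$ are tight. Hence equivalent sets have the same closure, and so the same entropy. In particular, all terms of $\lambda$ are equal on $h$.
\end{proof}

\medskip

The zero-sum assumption matters. Without it, an inequality can force linear relations between the lengths of shortest programs and then measure the information in these lengths. This brings in the arithmetic of integers, although no arithmetic operation on strings appears in the inequality. It happens already for \emph{Shannon-type} forms, that is, nonnegative combinations of forms $\Delta$ and $I$.

\begin{theorem}\label{arith}
Given a finite set $\mathcal L$ of nonzero linear maps $\mathbb Z^d\to\mathbb Z$, one can construct Shannon-type forms $P_L$, $Q_L$ \textup(for $L\in\mathcal L$\textup) and $R$ with integer coefficients such that, for all real $a_L,b_L\ge0$, the following are equivalent:
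\begin{itemize}
\item[\textup{(a)}] $\sum_Lb_LH(LZ)\le\sum_La_LH(LZ)$ for every random vector $Z\in\mathbb Z^d$ with finitely many values;
\item[\textup{(b)}] the form $\sum_L(a_LP_L+b_LQ_L)+\eps R$ is exact for every $\eps>0$.
\end{itemize}
If \textup{(a)} is false, this form has error $\Theta(\log n)$ for all small $\eps>0$.
\end{theorem}

\begin{proof}
Let $\mathcal B\supseteq\mathcal L$ consist of all linear maps whose coefficients are integers of absolute value at most some $B\ge1$. Consider the hypergraph with vertex set $\mathcal B\times\{1,2,3,4\}$, and write $L_i$ for the first component of a vertex $i$. The edges are the sets $e$ of three vertices with $\sum_{i\in e}L_i=0$; let $E$ be their number. The real solutions of the system
\begin{equation}\label{system}
\sum_{i\in e}t_i=0\quad\text{for all edges }e
\end{equation}
are exactly $t_i=L_i\zeta$ with $\zeta\in\mathbb R^d$. Indeed, a solution vanishes on the four copies of $0$. So it depends only on $L_i$, is odd, and is additive within $\mathcal B$.

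We use a string $x_i$ for each vertex, a string $z_e$ for each edge, and one more string $y$. Let $X_e$ be the sum of the six forms in (iv) for the triple $(x_e,y,z_e)$, and let $G_e=\sum_{i\in e}C(x_i)-C(x_e)$. For nonzero $L\in\mathcal B$ consider the edges $e(L)=\{L,-L,0\}\times\{1\}$ and $e'(L)=\{L,-L,0\}\times\{2\}$. Define
\begin{equation*}
P_L=I(x_{e(L)}:x_{e'(L)}),\quad Q_L=G_{e(L)},\quad P=\sum_{L\in\mathcal B\setminus\{0\}}P_L,\quad R=\sum_e(X_e+G_e)+(E+2)P .
\end{equation*}

Assume (a). Take arbitrary strings, and denote the values of the forms by the same letters. Let $N=C(y)$ and $c_i=C(x_i|N)$. Let $\kappa$ be the prefix complexity of the list of all $c_i$ given $N$, and let
\begin{equation*}
D=2+\kappa+\sum_e(|X_e|+|G_e|)+\sum_{L\in\mathcal B\setminus\{0\}}|P_L| .
\end{equation*}
By (\ref{tie}), $C(x_e)=N+O(D)$, and so $C(x_e)=K(x_e|N)+O(\log D)$. Programs of known lengths can be concatenated, so $K(x_e|N)\le\sum_{i\in e}c_i+K(c_e|N)+O(1)$, where $c_e=(c_i)_{i\in e}$. Together with $c_i\le C(x_i)+O(1)$ this gives
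\begin{equation}\label{edge}
-K(c_e|N)-O(\log D)\le\sum_{i\in e}c_i-C(x_e)\le G_e+O(1).
\end{equation}
Thus the numbers $c_i-N/3$ satisfy (\ref{system}) up to $O(D)$, and $c_i=N/3+L_i\zeta+O(D)$ for some $\zeta\in\mathbb Z^d$. Given $N$, the numbers $c_i$ and $L_i\zeta$ are computable from each other with $O(\log D)$ bits of advice. So (\ref{edge}) implies
\begin{equation}\label{Q}
G_e\ge-\kappa-O(\log D),\qquad Q_L\ge-K(L\zeta|N)-O(\log D).
\end{equation}

Next let $e=e(L)$ and $e'=e'(L)$. Since $C(x_e,x_{e'})=2N+O(D)$, we have
\begin{equation*}
P_L=K(x_e|N)+K(x_{e'}|N)-K(x_e,x_{e'}|N)+O(\log D).
\end{equation*}
For $i=(L,1)$ we have $c_i-O(1)\le K(x_i|N)\le c_i+\kappa+O(1)$. So $L\zeta$ is computable from $N$ and $K(x_i|N)$ with $O(\log D)$ bits of advice. Appending $K(x_i|N)$ to $x_e$ changes $K(x_e|N)$ only by $O(1)$, hence $K(x_e,L\zeta|N)=K(x_e|N)+O(\log D)$. The same holds for $e'$. Now (\ref{basicK}) with $t=L\zeta$ gives
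\begin{equation}\label{P}
P_L\ge K(L\zeta|N)-O(\log D).
\end{equation}

All $K(L\zeta|N)$ are $O(D)$, so they equal $C(L\zeta|N)$ up to $O(\log D)$. By Proposition~\ref{local}, they satisfy the inequality in (a) up to $O(\log D)$. So (\ref{Q}) and (\ref{P}) give $\sum(a_LP_L+b_LQ_L)\ge-O(\log D)$. Since $\mathcal B$ contains the coordinate maps, (\ref{P}) also gives $P\ge\kappa-O(\log D)$. Therefore every summand in
\begin{equation*}
R=\sum_eX_e+\sum_e(G_e+\kappa)+\kappa+(E+1)(P-\kappa)+\sum_{L\in\mathcal B\setminus\{0\}}P_L
\end{equation*}
is at least $-O(\log D)$. By (\ref{absorb}), $R\ge\Omega(D)-O(\log D)$. So the form in (b) has value at least $\Omega(\eps D)-O(\log D)$, which is bounded from below.

Now assume that (a) is false. Then $\sum(a_L-b_L)H(LZ)=-\theta<0$ for some $Z$ with rational probabilities. Take independent samples $Z_0,\dots,Z_{s-1}$ and let $\zeta=\sum_jM^jZ_j$. Here $M$ is a constant so large that $s$ and $L\zeta$ determine all $LZ_j$, for each $L\in\mathcal B$. Fix an outcome with $K(L\zeta|s)=sH(LZ)+o(s)$ for all $L$. Let $N=3\cdot2^{cs}$, where the integer constant $c$ ensures that all $|L\zeta|<N/3$. Take independent random strings $x_i$ of lengths $N/3+L_i\zeta$ and $y$ of length $N$. Let $z_e$ be the bitwise sum modulo $2$ of $y$ and the concatenation of the $x_i$ with $i\in e$.

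By Proposition~\ref{pad}, with high probability and up to $O(\log s)$,
\begin{equation*}
C(x_i)=|x_i|,\qquad C(x_{e(L)})=C(x_{e'(L)})=N+K(L\zeta|s),\qquad C(x_{e(L)},x_{e'(L)})=2N+K(L\zeta|s).
\end{equation*}
So $P_L=sH(LZ)+o(s)$ and $Q_L=-sH(LZ)+o(s)$. All lengths are described by $O(s)$ bits. Hence, with high probability, each term of $R$ is within $O(s)$ of the number of independent random bits in it, and $R=O(s)$. For small $\eps$ and large $s$ the form in (b) then has value at most $-\theta s/2$, on strings of length $2^{O(s)}$. It is valid, so its error is $\Theta(\log n)$.
\end{proof}

Inequalities as in (a) include the sum--difference inequalities of Katz and Tao~\cite{KT}. In the entropy version~\cite{GR}, the arithmetic Kakeya conjecture says that for every $\rho>1$ there are rational slopes $r_1,\dots,r_k\ne-1$ such that
\begin{equation*}
H(X-Y)\le\rho\max_jH(X+r_jY)
\end{equation*}
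for all integer random variables $X,Y$ with finitely many values. The vectors of these entropies are closed under addition: use independent pairs as digits in a large base. By the minimax theorem, the displayed inequality is therefore equivalent to $H(X-Y)\le\sum_ja_jH(X+r_jY)$ for some $a_j\ge0$ with sum $\rho$. After clearing denominators, Theorem~\ref{arith} restates the conjecture, and also the best $\rho$ for any given slopes, in terms of the exactness of explicit Shannon-type forms.

\begin{remark}
Theorem~\ref{zero} is not a complete criterion. Strictness and uniform strictness coincide for three strings, where the cone is generated by finitely many entropy vectors. For more strings the theorem says nothing about a form that is strict but is not a sum of uniformly strict ones. We also do not know whether exactness of Shannon-type forms is decidable, or whether some form in more than three strings has an unbounded error whose order is not an iterated logarithm.
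\end{remark}

\end{document}
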